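# The Best Minimum Price in a Search Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuniavsky (2014) found that a legal minimum price can lower prices in Stahl's model with two consumer types and two or three sellers. We show that this is a general property of sequential search, and we find the best minimum price. Any number of identical sellers offer a homogeneous good with log-concave demand. Search costs are independent of valuations and otherwise arbitrary, provided that further quotes never get cheaper and that some consumers, but not all, get a second quote free. There is an explicit price $P^*$, independent of the number of sellers, that exceeds the lowest price in every unregulated symmetric equilibrium. When $P^*$ is imposed as a minimum, all sellers charge it in the only symmetric equilibrium. No symmetric equilibrium, unregulated or under another minimum price, has a lower average price, or higher sales, consumer surplus or total surplus. The fall in price is strict unless the monopoly price is a best reply in the unregulated market. With a common valuation and a constant cost per quote for each consumer, the bound on the average price extends to all asymmetric equilibria among unequal sellers, if consumers choose whom to visit.

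## 1 Introduction

Governments use minimum prices to make a good dearer and to reduce its consumption. Scotland's minimum unit price for alcohol is a well-known case. When prices are dispersed, such a rule may remove only the cheapest offers, and it is natural to expect the average price to rise.

Kuniavsky (2014) showed that the opposite can happen. In the unit-demand version of Stahl's (1989) model, a share $\mu$ of consumers see all prices and the rest pay $c$ per quote. He showed that a minimum price of $c(1-\mu)/\mu$ supports an equilibrium in which every seller charges it. With two or three sellers, this is below the mean price offered without regulation. His argument evaluates the equilibrium price distribution explicitly. He asked what happens with more sellers, with heterogeneous searchers or sellers, and in asymmetric equilibria. For more sellers alone, the answer also follows from the fact that the expected lowest price in that model does not depend on their number (see Janssen, Pichler and Weidenholzer, 2011).

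The two-type model cannot settle the policy question. Everyone buys one unit, so consumption cannot change. Moreover, nobody ever pays to search, so a minimum price has no costly search to discourage. This second omission is serious, because discouraged search is exactly what makes price *caps* backfire in Fershtman and Fishman (1994) and in Armstrong, Vickers and Zhou (2009). When consumers' information is exogenous, Ireland (2005) finds that a floor lowers the mean price offered but leaves the mean price paid unchanged.

With general search costs, the equilibrium has no closed form. Stahl (1996) studies this case, and price distributions can have gaps already with three types (Gilgenbach, 2009; Chen and Zhang, 2011). This paper compares regulated and unregulated markets without computing the unregulated equilibrium.

### 1.1 Results Overview

Let $Q(x)$ be the share of consumers whose second quote costs at least $x$. With a common valuation $M$ and zero production cost, the best minimum price is

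$$P^*=\max_{x>0}\ \min\left\{\frac{x\,Q(x)}{1-Q(x)},\ Q(x)M\right\}. \tag{1}$$

Section 3 gives the version for general demand. Theorems 1 and 2 concern symmetric equilibria. They assume log-concave demand, search costs that are independent of valuations and nondecreasing from quote to quote, and a free second quote for some consumers but not all.

- **$P^*$ is the threshold for price dispersion (Theorem 1).** Under a lower minimum price, or none, equilibria exist, and each is dispersed and contains prices below $P^*$. Under a minimum price between $P^*$ and the monopoly price, the only equilibrium has everyone charge the minimum.
- **$P^*$ is the best minimum price (Theorem 2).** It weakly beats every other minimum price, and every unregulated equilibrium, on average price, sales, consumer surplus and total surplus. The price falls strictly unless the monopoly price was a best reply. If demand slopes down, consumption then strictly rises.
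- **The price bound survives asymmetry (Theorem 3).** Suppose valuations are common, each consumer has a constant cost per quote, and consumers choose their order of search. Then no equilibrium has an average price below (1), whatever the sellers' nonnegative costs and individual minimum prices.

Since $P^*$ does not depend on the number of sellers, two sellers under this minimum price serve consumers at least as well as any number of unregulated ones. Examples show that the conclusion can fail if search has economies of scale, or if sellers play asymmetrically and consumers cannot tell them apart.

The condition under which nobody raises a uniform price is familiar from the kinked demand curves of Stiglitz (1987) and Stahl (1996). What is new, to our knowledge, is that the lowest price satisfying it lies between the lowest price and the average price of *every dispersed equilibrium*.

Section 2 presents the model and Section 3 the main results. Section 4 treats asymmetric sellers, and Section 5 discusses the assumptions. The longer proofs are in the appendix.

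## 2 Search Model

There are $N\ge2$ sellers of an identical good and a unit mass of consumers. Prices lie in $[0,V]$. A consumer with valuation $v\in[0,V]$ who buys at price $p$ obtains $v-p$, and the seller earns $y(p)$. On a first reading one may take $y(p)=p$.

The first price quote is free, and the $k$-th costs $c_k<\infty$. Both $v$ and $(c_2,\dots,c_N)$ vary across consumers. We assume:

- **(A1)** Valuations are independent of search costs. The function $D(p)=\Pr(v\ge p)$ is log-concave on $[0,V]$ and positive below $V$.
- **(A2)** $0\le c_2\le\dots\le c_N$, and $\mu=\Pr(c_2=0)$ lies in $(0,1)$.
- **(A3)** $y$ is continuous, concave and strictly increasing, with $y(0)=0$ and slope at most 1.

Consumers with $c_2=0$ are called *shoppers*. We write $Q(x)=\Pr(c_2\ge x)$ and $R(p)=y(p)D(p)$. All derivatives are right derivatives.

By (A1), $D$ is continuous on $[0,V]$, valuations have no atom except possibly at $V$, and $\eta=-D'/D$ is nondecreasing. The function $R$ is strictly log-concave, so it has a unique maximizer $M$, the monopoly price. On $(0,M)$, the derivative $R'=D\,(y'-y\eta)$ is a product of nonnegative nonincreasing functions. Hence $R$ is concave and strictly increasing on $[0,M]$.

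The *basic case* is $D\equiv1$ and $y(p)=p$, so that $M=V$. The model contains the following settings.

- Kuniavsky's model is the basic case with $c_2=\dots=c_N\in\{0,c\}$.
- Costs $c_k\in\{0,V\}$ give exogenous numbers of quotes, as in Varian (1980) and the pricing stage of Burdett and Judd (1983). Increasing costs $c_k$ are used by Ellison and Wolitzky (2012).
- In Stahl (1989, 1996), each consumer buys $d(z)$ units at a money price $z$, at most the monopoly price. Following Armstrong and Vickers (2001), measure an offer by the surplus it takes away, $p=\int_0^z d$. Put $y(p)=z\,d(z)$ and $D\equiv1$. Then $y'$ is one minus the elasticity of $d$, so (A3) holds when that elasticity is nondecreasing.

### 2.1 Game Structure

The legislator announces a minimum price $P_C\in[0,M]$. The unregulated market is $P_C=0$. Sellers then draw prices independently from a distribution $F$ on $[P_C,V]$. Each consumer visits sellers in uniformly random order, with free recall. An unexpected price does not change her beliefs about other sellers.

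Let $H(s)=E(s-p)^+$, where $p\sim F$. A consumer whose best quote is $B$ gains $H(\min\{v,B\})$ from one more quote. Along any search path this gain weakly falls and the cost weakly rises, so the myopic rule is optimal. After $k<N$ quotes, she continues if and only if

$$c_{k+1}=0\quad\text{or}\quad H(\min\{v,B\})>c_{k+1}.$$

Thus free quotes are always taken, and otherwise an indifferent consumer stops. She then buys at $B$ if $v\ge B$, splitting ties uniformly.

### 2.2 Utilities and Equilibrium

Let $w(p)$ be $N$ times the expected sales of a seller who charges $p$. The distribution $F$ is an *equilibrium* if there is a number $\Pi$ such that $y(p)w(p)\le\Pi$ on $[P_C,V]$, with equality $F$-almost everywhere. Then $\Pi$ is industry profit. Until Section 4, all equilibria are symmetric in this sense.

An equilibrium is *dispersed* if $F$ is not a point mass. We write $P_L$ and $P_H$ for the ends of its support, $m$ for the mean price offered, $q$ for total sales, and $\bar p$ for the average price paid. Consumer surplus and total surplus are net of search costs.

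**Lemma 2.1.** *If $p<p'$, then $w(p)\ge w(p')+\tfrac{\mu}{2}\,D(p')\,F((p,p'])^{N-1}$.*

**Proof.** A seller's price does not affect who reaches her, and a lower price makes her visitors stop no later. So anyone who buys from her at $p'$ also buys at $p$. Now take a shopper with $v\ge p'$ who starts at this seller, and suppose that all rival prices lie in $(p,p']$. This shopper buys surely at $p$, and with probability at most $1/2$ at $p'$. $\square$

**Lemma 2.2.** *Fix a vector of search costs and the prices $p_1,\dots,p_N$ in the order of visits. There is $\tau\le p_1$ such that a share $D(\tau)$ of these consumers buy, and each pays at most $\tau$. For shoppers, $\tau\le p_2$ as well.*

**Proof.** Consumers with higher valuations search weakly longer. So the best quote found, $B(v)$, is nonincreasing in $v$. It is at most $p_1$, and for shoppers at most $p_2$. The buyers $\{v:v\ge B(v)\}$ therefore form an upper interval that contains $p_1$, and for shoppers $p_2$. Let $\tau$ be its infimum.

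For buyers $v'\le v$ we have $B(v)\le B(v')\le v'$, so $B(v)\le\tau$. The valuation $\tau$ has positive mass only if $\tau=V=p_1$, and in that case it buys. $\square$

In particular, $q=E\,D(\tau)$ and $\Pi\le E\,R(\tau)$.

## 3 Minimum Price

Suppose all sellers charge $p$, and one of them raises her price by $x$. She keeps only those first-time visitors whose second quote costs at least $x$. This suggests the following definition.

Put $\bar R(p)=R(\min\{p,M\})$. For $x>0$, the ratio $R(p)/\bar R(p+x)$ is continuous in $p$. By strict log-concavity, it rises strictly from 0 to 1 on $[0,M]$.

**Definition 3.1.** Let $P(x)$ be the unique $p\in[0,M]$ with $R(p)=Q(x)\bar R(p+x)$. Let $P^*=\sup_{x>0}P(x)$.

Thus, for $p\in[0,M]$,

$$p\ge P(x)\iff R(p)\ge Q(x)\bar R(p+x), \tag{2}$$

and the same holds with strict inequalities. Lemma A.1 shows that $0<P^*<M$ and that the supremum is attained at some $x^*>0$. In the basic case the definition reduces to (1).

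**Theorem 1.** *Assume (A1)–(A3), and let $P_C\in[0,M]$.*

1. *If $P_C\ge P^*$, there is exactly one symmetric equilibrium. In it, all sellers charge $P_C$.*
2. *If $P_C<P^*$, a symmetric equilibrium exists. Every such equilibrium is dispersed and has $P_L<P^*$ and $P_H\le M$.*

The proof is in the appendix. By part 2, the minimum price $P^*$ always binds: it forbids prices that unregulated sellers use.

### 3.1 Lower Prices

Under the minimum price $P^*$, sales are $D(P^*)$, profit is $R(P^*)$, and nobody pays to search. A higher minimum clearly cannot improve on this price, sales or surplus. The main result is that a lower minimum cannot either.

**Theorem 2.** *Assume (A1)–(A3). In every symmetric equilibrium with $0\le P_C<P^*$,*

$$\bar p\ge P^*,\qquad m\ge P^*,\qquad \Pi\ge R(P^*),\qquad q\le D(P^*).$$

*Consumer surplus and total surplus are at most their values under the minimum price $P^*$.*

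*Suppose also that $P^*+x^*<M$, or that $M$ is not a best reply in the given equilibrium. Then the inequalities for $\bar p$, $m$, $\Pi$ and consumer surplus are strict. If in addition $D$ is strictly decreasing, so are those for sales and total surplus.*

The core of the proof is the next lemma. It considers a seller who raises all her low prices to the reserve price of a consumer with search cost $x$. The rest of the proof is in the appendix.

**Lemma 3.1.** *In every equilibrium, $\Pi\ge R(P(x))$ for all $x>0$. If equality holds, $F$ is dispersed and $Q(x)>0$, then $P(x)+x\ge M$ and $M$ is a best reply.*

**Proof.** Write $Q=Q(x)$, and define $r>P_L$ by $H(r)=x$. Call a consumer *high* if $c_2\ge x$, and *low* otherwise.

*Case 1: $r\ge M$.* High consumers with $v\ge M$ accept $M$ as a first quote. Hence

$$\Pi\ge y(M)w(M)\ge QR(M)\ge Q\bar R(P(x)+x)=R(P(x)).$$

If $Q>0$, equality throughout gives the last claim of the lemma.

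*Case 2: $r<M$.* Consider a seller who charges $p\le r$. A high consumer who starts there stops, and buys if $v\ge p$. A high consumer who arrives later had $H(\min\{v,B\})>x$, so both $v$ and $B$ exceed $r$. She stops and buys. Therefore

$$w(p)=QD(p)+h+\ell(p)\qquad\text{for }P_C\le p\le r,$$

where $h\ge0$ does not depend on $p$, and $\ell(p)$ counts low buyers.

Charging $r$ is legal, so $\Pi\ge QR(r)+h\,y(r)$. For $F$-almost every $p<r$ we have $y(p)w(p)=\Pi$, and hence

$$y(p)\ell(p)\ge Q\,[R(r)-R(p)].$$

Let $L$ be the industry's earnings from low consumers at prices below $r$. Integrating gives

$$L\ge Q\,\big[R(r)-E\,R(\min\{p,r\})\big]. \tag{3}$$

Now fix search costs and prices as in Lemma 2.2. Earnings at prices below $r$ are at most

$$y(\min\{\tau,r\})D(\tau)\le R(\min\{\tau,r\})\le R(\min\{p_1,r\}).$$

Averaging over low consumers gives

$$L\le(1-Q)\,E\,R(\min\{p,r\}). \tag{4}$$

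Since $E\min\{p,r\}=r-x$, inequalities (3) and (4) and the concavity of $R$ yield

$$QR(r)\le E\,R(\min\{p,r\})\le R(r-x).$$

By (2), $r-x\ge P(x)$. Therefore $\Pi\ge QR(r)\ge QR(P(x)+x)=R(P(x))$.

Finally, let $F$ be dispersed. We claim that (4) is strict. If $F([r,V])>0$, then with positive probability all prices are at least $r$, and nothing is sold below $r$. Otherwise, with positive probability a shopper sees $p_2<p_1<r$, and then $R(\tau)<R(p_1)$. So $r-x>P(x)$, and the bound on $\Pi$ is strict when $Q>0$. $\square$

**Corollary 3.1.** *Consider any unregulated symmetric equilibrium.*

1. *$P_L<P^*\le\bar p$, and every minimum price in $[P^*,\bar p)$ lowers the average price paid.*
2. *In the basic case, $E\min_i p_i\le P^*$. So consumers who see all prices never gain from the minimum price $P^*$.*
3. *In Stahl's version with log-concave, strictly decreasing $d$, the minimum price $P^*$ weakly raises total consumption. It does so strictly when $\bar p>P^*$.*

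The proof is in the appendix.

### 3.2 Examples

Both examples are in the basic case.

**Example 3.1 (two types).** Let a share $\mu$ see all prices, and let the rest pay $c<\mu M$ per quote. Then $x^*=c$ and $P^*=c(1-\mu)/\mu$, which is Kuniavsky's price. Since $P^*+x^*<M$, it strictly lowers the average price for every $N$.

The gain can be arbitrarily large. Without regulation, $P_H=\min\{M,m+c\}$, and prices are distributed as

$$\frac{(1-\mu)P_H}{1-\mu+N\mu s^{N-1}},\qquad s\text{ uniform on }[0,1].$$

So $m/P_H\to1$ as $N$ grows. For large $N$ we get $P_H=M$ and $\bar p=(1-\mu)M$. The minimum price then divides the average price by $\mu M/c$.

**Example 3.2 (active search).** Let $N=2$ and $M=12$. Shares $0.3$, $0.6$ and $0.1$ of consumers have search costs $0$, $c'$ and $c''$. Let $F$ have the quantile function

$$p(t)=\frac1{1.36-0.6t}\quad(t\le0.9),\qquad p(t)=\frac1{1.9-1.8t}\quad(t>0.9).$$

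Set $c'=H(1/0.82)\approx0.25433$ and $c''=H(10)\approx8.58476$. Each denominator then equals $w(p(t))$, and prices outside the support earn less. So $F$ is an unregulated equilibrium, with $P_L\approx0.735$, $\bar p=1$ and $m\approx1.415$. The middle type searches whenever she draws a price from the upper range.

Formula (1) gives $P^*=c''/9\approx0.954$. The minimum price removes all costly search and still lowers the average price paid.

The path to $P^*$ need not be monotone. Put

$$\Pi'=\frac{c''}{10-\frac{8}{9.9}-\frac{\ln3}{1.8}}\approx1.00037,\qquad P_C=\frac{\Pi'}{1.1}\approx0.90943.$$

Let sellers charge $P_C$ with probability $8/9$, and $\Pi'/(1.9-1.8t)$ at quantiles $t>8/9$. Then $w(P_C)=1.1$, all these prices earn $\Pi'$, and $H(P_H)=c''$. The only other candidate for a best reply is the middle type's reserve price $P_C+9c'/8\approx1.19555$. There $w=5/6$, so profit is about $0.9963<\Pi'$.

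This is therefore an equilibrium, and its average price exceeds 1. Kuniavsky found, for two types and two sellers, that every binding minimum below the mean price offered lowers that mean. With three types this fails for some equilibria, since here $m$ rises to about $1.419$.

## 4 Asymmetric Sellers

We now drop symmetry and let consumers direct their search. Valuations equal $M$, prices are at most $M$, and everyone buys. Each consumer has a constant cost $c$ for each quote after the first. A share $\mu\in(0,1)$ have $c=0$ and see all prices.

Seller $i$ has marginal cost $k_i\in[0,M]$ and faces her own minimum price in $[0,M]$. Costs may be private information, drawn independently across sellers.

In equilibrium, consumers know each seller's price distribution $F_i$. They choose the order of visits and when to stop, optimally after every history, and may break ties in any way. As before, an unexpected price does not change beliefs about other sellers. Let $P^*$ be given by (1).

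**Theorem 3.** *In every equilibrium of this market, for every $N$ and all costs and minimum prices, $\bar p\ge P^*$. If all costs are at most $\bar k$ and $\bar k+P^*\le M$, then under the common minimum price $\bar k+P^*$ it is an equilibrium for all sellers to charge that price.*

The proof is in the appendix. With zero costs, no amount of entry and no system of seller-specific minimum prices can beat the single minimum price $P^*$. With unequal costs, a common minimum price supports an equilibrium within $\bar k$ of the best such outcome.

## 5 Discussion

The mechanism is clearest in the basic case, when reserve prices are below $M$. A seller who lifts her low prices to the reserve price of type $x$ gains, on average, $x$ from each visitor with search cost at least $x$. This is true however dispersed prices are. She risks only her revenue from consumers with lower search costs. To deter her, those consumers must pay at least $xQ(x)/(1-Q(x))$ on average.

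Under dispersion, these consumers are the ones who pay least, so everyone else pays more. A minimum price stops the undercutting that creates dispersion. It thereby extends to all consumers the lowest price that can discipline sellers.

A legislator need not know search costs to recognize $P^*$. By Theorem 1, it is the lowest minimum price under which all sellers charge the same price.

### 5.1 Model Relevancy

Three restrictions cannot simply be removed. All the examples below are in the basic case.

**The condition for strictness.** In Varian's model, non-shoppers never search, and $P^*=(1-\mu)M$. This equals the unregulated average price, in line with Ireland (2005).

For the next two examples let $N=3$, $\mu=1/4$ and $M>4c$, so that $P^*=3c$. Put $r=c/(1-\ln2)$, and let $s$ be uniform on $[0,1]$.

**Nondecreasing search costs.** Suppose a non-shopper can pay $c$ once to see both remaining prices, as on a comparison site. Thus $c_2=c$ and $c_3=0$. Let sellers charge $r/(1+s^2)$.

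The lower of two such prices has mean $r\ln2=r-c$, so $r$ is the reserve price. Every price in the support earns $r/4$, and no other price earns more. The average price is $3r/4\approx2.44c$, which is below $P^*$.

**Symmetry, or else consumers who can tell sellers apart.** Return to a constant cost $c$ per quote, but let sellers be anonymous. Let one seller charge $r$ and the other two charge $r/(1+s)$, which has mean $r-c$. This is one of the asymmetric equilibria of Kuniavsky (2012).

Non-shoppers accept any price up to $r$. They attribute a higher price to the first seller and move on. Every seller earns $r/4$, and none can earn more. Again $\bar p\approx2.44c<P^*$. So Kuniavsky's question whether the minimum price improves on all asymmetric equilibria has a negative answer when sellers are anonymous.

## 6 Summary

Under (A1)–(A3), every unregulated symmetric equilibrium contains prices below $P^*$ and has an average price of at least $P^*$. Imposing $P^*$ as a minimum makes it the price of every seller. No other minimum price is better for consumers in total, or for welfare. If demand slopes down and the monopoly price was not a best reply, this minimum price strictly raises consumption, contrary to the usual purpose of the policy.

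### 6.1 Future Research

We have not treated asymmetric equilibria in which consumers recognize sellers but must visit them in random order. Correlation between valuations and search costs is also open, and it matters for goods whose heaviest users search the most. Finally, it would be useful to bound how much a minimum price below $P^*$ can raise prices.

## Appendix: Omitted Proofs

**Lemma A.1.** *We have $0<P^*<M$, and $P^*=P(x^*)$ for some $x^*>0$.*

**Proof.** Since $\mu<1$, we have $Q(x)>0$ for small $x$, so $P^*>0$. Since $Q(x)\le1-\mu$, we have $R(P(x))\le(1-\mu)R(M)$, so $P^*<M$.

The concave function $\bar R$ is subadditive. Hence $R(P(x))\le(1-\mu)[R(P(x))+\bar R(x)]$, and $P(x)\to0$ as $x\to0$. For $x\ge M$, $P(x)$ is nonincreasing. So some maximizing sequence converges to a point $x^*\in(0,M]$.

As $Q$ is upper semicontinuous, $R(P^*)\le Q(x^*)\bar R(P^*+x^*)$. By (2), $P(x^*)\ge P^*$. $\square$

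Lemmas 3.1 and A.1 show that $\Pi\ge R(P^*)>0$ in every equilibrium. Consequently, **no equilibrium has an atom above $P_C$**. At such an atom $p'$ we would have $D(p')>0$, and by Lemma 2.1 a slightly lower price would earn more.

**Lemma A.2.** *Let $F$ be a dispersed equilibrium, and put $x=P_H-m$. Then $\Pi=Q(x)R(P_H)$, $P_H\le M$ and $P_L<P(x)$.*

**Proof.** Write $a=P_L$, $b=P_H$ and $Q=Q(x)$, and note that $x=H(b)>0$. At prices up to $b$, consumers with $c_2\ge x$ never take a second quote. Hence $w(p)=QD(p)+\ell(p)$ for $p\le b$, where $\ell$ counts buyers with $c_2<x$.

*Step 1: profit at the top.* A buyer counted in $\ell(p)$ has either seen a rival price of at least $p$, or stopped after one quote. The latter requires $H(p)\le c_2<x$. Since $F$ has no atom at $b$, both events have vanishing probability as $p\uparrow b$. Best replies accumulate at $b$ from below, so

$$\Pi=QR(b).$$

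In particular, $Q>0$ and $D(b)>0$. If $b>M$, charging $M$ would earn at least $QR(M)>\Pi$. So $b\le M$.

*Step 2: average profit.* Every consumer whose valuation is at least her first quote buys, at a price of at least $a$. With positive probability, all prices exceed $a$ and $v\ge b$. Since $Q<1$, it follows that

$$QR(b)=\Pi>Q\,E\,R(p)+(1-Q)\,y(a)\,E\,D(p). \tag{5}$$

*Step 3: concavity.* For every concave function $g$ on $[a,b]$,

$$E\,g(p)+g(a+x)\ge g(a)+g(b). \tag{6}$$

Indeed, the two terms on the left are at least the values of the chord of $g$ at $m$ and at $a+b-m$. Taking $g=y$ gives

$$\begin{aligned}
R(b)-E\,R(p)&=D(b)\,[y(b)-E\,y(p)]-E\big[y(p)(D(p)-D(b))\big]\\
&\le D(b)\,[y(a+x)-y(a)]-y(a)\,[E\,D(p)-D(b)]\\
&=D(b)\,y(a+x)-y(a)\,E\,D(p).
\end{aligned}$$

Together with (5), this yields $Q\,D(b)\,y(a+x)>y(a)\,E\,D(p)$.

Taking $g=\log D$ in (6) and using Jensen's inequality gives $E\,D(p)\ge D(a)D(b)/D(a+x)$. Therefore $QR(a+x)>R(a)$. By (2), $a<P(x)$. $\square$

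### Proof of Theorem 1

Since there are no atoms above $P_C$, an equilibrium that is not dispersed is the point mass at $P_C$. At that profile $w(P_C)=D(P_C)$, while a deviation to $P_C+x$ earns $Q(x)R(P_C+x)$.

Because $Q$ is nonincreasing, deviations above $M$ are no better than charging $M$. So this profile is an equilibrium exactly when $R(P_C)\ge Q(x)\bar R(P_C+x)$ for all $x>0$. By (2), this means $P_C\ge P^*$.

By Lemma A.2, a dispersed equilibrium has $P_C\le P_L<P^*$ and $P_H\le M$. This proves everything except existence for $P_C<P^*$, which we obtain by approximation.

*Step 1: finite games.* Restrict prices to the grid that divides $[P_C,V]$ into $n$ equal parts. Multiply each consumer's cost vector by $1+U/n$, where $U$ is independent and uniform on $[0,1]$. Positive costs now have no atoms, so demand at each grid price is continuous in $F$. Kakutani's theorem gives an equilibrium $F_n$, with demand $w_n$ and profit $\Pi_n$.

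For large $n$ we have $\Pi_n>0$, since a price slightly above $P_C$ retains some consumers. Pass to a subsequence along which $F_n\to F$ weakly and $\Pi_n\to\Pi$. The functions $H_n$ then converge uniformly to $H$.

*Step 2: $F$ has no atom above $P_C$.* Suppose it has mass $\alpha>0$ at $p_0>P_C$, and fix a small $\varepsilon>0$. Take a grid price $p_n\in[p_0-2\varepsilon,\,p_0-\varepsilon]$. Let $p_n'$ be the largest point in the support of $F_n$ that is at most $p_0+\varepsilon$.

For large $n$, $F_n((p_n,p_n'])\ge\alpha/2$. Lemma 2.1 and the bound $w_n\le ND$ give

$$w_n(p_n)\ge(1+\delta)\,w_n(p_n'),\qquad\delta=\frac{\mu(\alpha/2)^{N-1}}{2N}.$$

For small $\varepsilon$, the price $p_n$ then earns more than $p_n'$, a contradiction.

*Step 3: demand converges.* Couple the prices so that they converge almost surely. In the limit, the following hold almost surely:

- No two prices coincide above $P_C$.
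- The valuation equals no price.
- No positive $c_k$ equals any $H(\min\{v,p_j\})$. This is because $H$ is strictly increasing where it is positive, and $\min\{v,p_j\}$ is independent of $c_k$ and has no atom above $P_C$.

So each consumer's number of quotes and her decision to buy are eventually those of the limit market, and the price she pays converges. Hence $\Pi=\int y\,w\,dF$.

The same argument gives $w_n(p_n)\to w(p)$ for grid prices $p_n\to p$ in two cases. The first is that $p\in(P_C,V)$ and $H(p)$ is not a positive atom of any $c_k$, which excludes only countably many $p$. The second is that $p=P_C$ and $F$ has no atom there.

*Step 4: $F$ is an equilibrium.* By Step 3, $y(p)w(p)\le\Pi$ at all but countably many $p>P_C$. Since $w$ is nonincreasing, this holds at all $p>P_C$. Every point in the support of $F$ is a limit of support points of the $F_n$, so equality holds $F$-almost everywhere above $P_C$.

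If $F$ has no atom at $P_C$, Step 3 gives $y(P_C)w(P_C)\le\Pi$. If it has one, the identity $\Pi=\int y\,w\,dF$ forces $y(P_C)w(P_C)=\Pi$. $\square$

### Proof of Theorem 2

The equilibrium is dispersed by Theorem 1. Lemma 3.1 at $x^*$ gives $\Pi\ge R(P^*)$, strictly under either additional condition. We derive everything else from this. The passage from profit to quantity follows the marginal revenue reasoning of Bulow and Roberts (1989). Armstrong and Vickers (2019) use concavity in a similar way to pass from profit to consumer surplus.

*Mean price offered.* All prices are at most $M$, so $\Pi\le E\,R(\tau)\le E\,R(p_1)\le R(m)$. Hence $m\ge P^*$, strictly if $\Pi>R(P^*)$.

*Sales.* Since $P^*<M$, we have $R'(P^*)>0$. Put $\lambda=-D'(P^*)/R'(P^*)\ge0$. Then

$$(D+\lambda R)'=D\,[\lambda(y'-y\eta)-\eta].$$

The bracket is nonincreasing and vanishes at $P^*$, so $P^*$ maximizes $D+\lambda R$. By Lemma 2.2,

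$$q+\lambda\Pi\le E\,[D(\tau)+\lambda R(\tau)]\le D(P^*)+\lambda R(P^*).$$

Thus $q\le D(P^*)-\lambda[\Pi-R(P^*)]$. If $D$ is strictly decreasing, then $\eta(P^*)>0$ because $\eta$ is nondecreasing, and so $\lambda>0$.

*Average price paid.* By concavity of $y$, we have $\Pi\le q\,y(\bar p)\le D(P^*)\,y(\bar p)$. Hence $\bar p\ge P^*$, strictly if $\Pi>R(P^*)$.

*Surplus.* Let $S^*=E(v-P^*)^+$ be consumer surplus under the minimum price $P^*$. Even before search costs are subtracted, equilibrium consumer surplus is

$$E\big[(v-P^*)\mathbf 1_{\text{buy}}\big]-q(\bar p-P^*)\le S^*-q(\bar p-P^*).$$

Add $\Pi\le q\,y(\bar p)$, and use $y(\bar p)-y(P^*)\le\bar p-P^*$. Total surplus is then at most $S^*+q\,y(P^*)\le S^*+R(P^*)$. The strict inequalities follow from $\bar p>P^*$ and $q<D(P^*)$, respectively. $\square$

### Proof of Corollary 3.1

Part 1 combines Theorems 1 and 2, using $\bar p\le P_H\le M$.

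For part 2, let $x=P_H-m$ and $Q=Q(x)$, and write $e=E\min_ip_i$. Consumers with $c_2\ge x$ pay $m$ on average, and the others pay at least $e$. By Lemma A.2,

$$QP_H=\Pi\ge Qm+(1-Q)e.$$

So $e\le xQ/(1-Q)$. Also $e\le\Pi\le QM$. Hence $e\le P(x)\le P^*$.

For part 3, the derivative of the quantity $d(z)$ with respect to $p$ is $d'(z)/d(z)$, which is nonincreasing. So quantity is a concave, strictly decreasing function of $p$. Now apply Jensen's inequality and $\bar p\ge P^*$. $\square$

### Proof of Theorem 3

Let $H_i(s)=E(s-p_i)^+$ and $m_i=E\,p_i$. For $c>0$, define $z_i(c)$ by $H_i(z_i(c))=c$.

We use Weitzman's (1979) theorem in the form given by Kleinberg, Waggoner and Weyl (2016) and by Choi, Dai and Kim (2018). For independent prices, a consumer with cost $c$, best quote $B$ and unvisited sellers $S$ has minimal expected further outlay

$$E\min\Big\{B,\ \min_{j\in S}\max\{p_j,z_j(c)\}\Big\}.$$

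At the start we take $B=\infty$ and charge for the first quote, which adds a constant to every policy.

*Step 1: who stops.* Let $Y$ be the minimum above with seller $i$ omitted. Visiting $i$ next costs $c+E\min\{p_i,Y\}$. This exceeds the optimum by

$$E\big(z_i(c)-\max\{p_i,Y\}\big)^+.$$

Since $\Pr(p_j<z_j(c))>0$ for every $j$, the visit is optimal only if $z_i(c)\le B$ and $z_i(c)\le z_j(c)$ for all $j\in S$. It follows that a visitor who finds a price below $z_i(c)$ at seller $i$ stops and buys there.

*Step 2: the deviation.* Fix $x>0$ with $Q=Q(x)>0$. Call consumers with $c\ge x$ *high* and the others *low*. Put $s_i=\min\{z_i(x),M\}$.

Let $h_i$ be the mass of high consumers who visit $i$. It does not depend on her realized price, and by Step 1 all of them buy at any price below $s_i$. Let $\ell_i(p)$ be her sales to low consumers.

If $p<s_i$ is a best reply at cost $k_i$, comparison with prices just below $s_i$ gives

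$$(p-k_i)(h_i+\ell_i(p))\ge(s_i-k_i)h_i.$$

Since $k_i\ge0$, this implies $p\,\ell_i(p)\ge(s_i-p)h_i$. Integrating and summing, the total payment $L$ of low consumers satisfies

$$L\ge\sum_ih_iH_i(s_i). \tag{7}$$

*Step 3: suppose every optimal first visit of a high consumer is to a seller with $z_i(x)\le M$.* Then (7) gives $L\ge xQ$.

Each high consumer pays at least as much in expectation as each low one. To see this, let types $c<c'$ have expected prices $A,A'$ and expected numbers of extra quotes $n,n'$. Optimality gives

$$A+cn\le A'+cn',\qquad A'+c'n'\le A+c'n.$$

Thus $n'\le n$, and so $A\le A'$. Therefore $\bar p\ge L/(1-Q)\ge xQ/(1-Q)$.

*Step 4: suppose instead that some type $c\ge x$ optimally starts at a seller $i$ with $z_i(x)>M$.* Then $m_i+x=z_i(x)>M$. For every $j$,

$$m_i+c=z_i(c)\le z_j(c)\le m_j+c.$$

So $m_j>M-x$, and hence $z_j(x)>M$ for all $j$. By Step 1, high consumers take exactly one quote. Thus $\sum_jh_j=Q$, and they pay $\sum_jh_jm_j$ in total. By (7), low consumers pay at least $\sum_jh_j(M-m_j)$. Hence $\bar p\ge QM$.

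In both cases $\bar p\ge P(x)$. Maximizing over $x$ gives $\bar p\ge P^*$.

*Step 5: the uniform equilibrium.* Let all sellers charge $P_C=\bar k+P^*$. Let consumers search in uniformly random order and split ties uniformly. Seller $i$ has margin $g=P_C-k_i\in[P^*,M]$ and market share $1/N$.

A deviation to $P_C+x\le M$ leaves her a share of at most $Q(x)/N$, at margin $g+x\le M$. By (2), $g\ge Q(x)(g+x)$, so the deviation does not pay. $\square$

## References

Armstrong, M. and J. Vickers (2001). Competitive price discrimination. *RAND Journal of Economics* 32.

Armstrong, M. and J. Vickers (2019). Discriminating against captive customers. *American Economic Review: Insights* 1.

Armstrong, M., J. Vickers and J. Zhou (2009). Consumer protection and the incentive to become informed. *Journal of the European Economic Association* 7.

Bulow, J. and J. Roberts (1989). The simple economics of optimal auctions. *Journal of Political Economy* 97.

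Burdett, K. and K. Judd (1983). Equilibrium price dispersion. *Econometrica* 51.

Chen, Y. and T. Zhang (2011). Equilibrium price dispersion with heterogeneous searchers. *International Journal of Industrial Organization* 29.

Choi, M., A. Dai and K. Kim (2018). Consumer search and price competition. *Econometrica* 86.

Ellison, G. and A. Wolitzky (2012). A search cost model of obfuscation. *RAND Journal of Economics* 43.

Fershtman, C. and A. Fishman (1994). The "perverse" effects of wage and price controls in search markets. *European Economic Review* 38.

Gilgenbach, R. (2009). On polarized prices and costly sequential search. Working paper, Southern Methodist University.

Ireland, N. (2005). Regulated limits in mixed strategy oligopoly equilibria. Working paper, University of Warwick.

Janssen, M., P. Pichler and S. Weidenholzer (2011). Oligopolistic markets with sequential search and production cost uncertainty. *RAND Journal of Economics* 42.

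Kleinberg, R., B. Waggoner and E. G. Weyl (2016). Descending price optimally coordinates search. arXiv:1603.07682.

Kuniavsky, S. (2012). Consumer search with chain stores. arXiv:1205.5982.

Kuniavsky, S. (2014). Minimum price in search model. arXiv:1402.0410.

Stahl, D. (1989). Oligopolistic pricing with sequential consumer search. *American Economic Review* 79.

Stahl, D. (1996). Oligopolistic pricing with heterogeneous consumer search. *International Journal of Industrial Organization* 14.

Stiglitz, J. (1987). Competition and the number of firms in a market: are duopolies more competitive than atomistic markets? *Journal of Political Economy* 95.

Varian, H. (1980). A model of sales. *American Economic Review* 70.

Weitzman, M. (1979). Optimal search for the best alternative. *Econometrica* 47.
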